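# DUAL GAP BOUNDS FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN NON-EUCLIDEAN GEOMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We bound the dual gap attainable with $N$ evaluations of an operator that is pseudomonotone, bounded and uniformly continuous on a neighborhood of a compact convex set. In any norm, a two-stage mirror descent method attains the rate $N^{-1/4}$ for Lipschitz operators without knowing any constant of the operator. On the standard simplex in $\mathbb R^m$, for Hölder operators with exponent $\nu\le 1/2$ and for $8N\le m\le e^N$, the best gap that a deterministic method can guarantee is $(\ln m/N)^{\nu/2}$, up to powers of $\ln N$. For Lipschitz operators it lies between $(\ln m/N)^{1/2}$ and $(\ln m/N)^{1/3}$, up to such factors. The bounds for the simplex count operator evaluations only.*

**Keywords:** *variational inequality, pseudomonotonicity, weak solution, dual gap, mirror descent method, oracle complexity.*

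## INTRODUCTION

The mirror descent method [1] suits huge-scale problems because, on a simplex, the number of its steps grows only logarithmically with the dimension. Nemirovski [2] obtained such a guarantee for monotone variational inequalities. He measured accuracy by the dual gap, that is, by the violation of the weak form of the inequality. His analysis averages the iterates and depends on monotonicity.

Semenov [3] brought mirror descent to pseudomonotone operators by combining it with Popov's two-stage scheme [4], and asked for a version that handles non-Lipschitz operators. His theorem is asymptotic. Orabona [5] observed that its proof needs a distance generating function that is differentiable on the whole feasible set, and proved convergence with the entropy for smooth convex–concave problems. Neither work shows that the logarithmic dependence on the dimension survives when monotonicity is dropped.

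The known rates for pseudomonotone problems concern residuals. Dang and Lan [6] proved such rates with a constant that, in their setup for the simplex, grows linearly with the dimension. A small residual can also occur far from every solution (Remark 1). If one assumes only that a weak solution exists, small residuals can be reached in polynomial time, but a small dual gap requires exponentially many evaluations [7]. The closest global result is Nesterov's bound for quasiconvex minimization [8]. It selects the best iterate by comparing function values, which a variational inequality does not provide.

We prove that the dual gap of a pseudomonotone problem can be made small with a number of evaluations polylogarithmic in the dimension of the simplex. We know of no published bound of this kind. Our rates assume a compact feasible set and an operator that is pseudomonotone, bounded and uniformly continuous on a neighborhood of that set.

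Theorem 1 treats every norm and every distance generating function. Its method solves two convex subproblems per step, and its iterates converge for every continuous pseudomonotone operator. Theorem 2 gives a faster rate on convex subsets of the simplex, without bounding the arithmetic cost. Theorem 3 is a lower bound for deterministic methods. Up to powers of $\ln N$, it matches Theorem 2 in both $N$ and $m$ for Hölder exponents $\nu\le1/2$. For every $\nu\le 1$ it excludes the rate $N^{-(1+\nu)/2}$ that holds for monotone operators [2].

Several tools are borrowed. Minimizing a strongly convex function over accumulated cuts is familiar from [9, 10], and running an online learner close to a base point resembles [11]. Algorithm 2 uses sleeping experts [12] and chooses its query as a fixed point, as in [13, 14]. The lower bound adapts the resisting oracle of [1] and the local smoothing of [15]. The main new step is to index the experts by half-spaces and to add a penalty that makes this family learnable at a cost logarithmic in the dimension.

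## PROBLEM STATEMENT AND AUXILIARY RESULTS

Let $C$ be a compact convex set of diameter $D>0$ in a finite-dimensional normed space $E$, and let $E_0$ be the linear span of $C-C$. We regard linear functionals as restricted to $E_0$, and $\|\cdot\|_*$ denotes the norm of the restriction. The problem is to find

$$x\in C:\quad (Ax,y-x)\ge0\quad\forall\,y\in C. \tag{1}$$

Its solution set is $S$. The operator $A$ is pseudomonotone on a set if, for all points $x,y$ of that set, $(Ay,x-y)\ge0$ implies $(Ax,x-y)\ge0$. We use two conditions, the second stronger than the first.

- **(A1)** $A$ is continuous and pseudomonotone on $C$.
- **(A2)** $A$ is pseudomonotone on $C_\rho=\{y+v: y\in C,\ v\in E_0,\ \|v\|\le\rho\}$, and for all $u,u'\in C_\rho$
$$\|Au\|_*\le G,\qquad \|Au-Au'\|_*\le\omega(\|u-u'\|).$$

Here $\rho,G>0$. The function $\omega\not\equiv0$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Thus $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. The Hölder case is $\omega(t)=Lt^\nu$ with $0<\nu\le1$.

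Under (A1), $S$ is nonempty and coincides with the set of weak solutions, that is, of points $z\in C$ with $(Ay,y-z)\ge0$ for all $y\in C$ [16]. Hence the dual gap

$$\operatorname{Gap}(x)=\max_{y\in C}\,(Ay,x-y)$$

is a nonnegative convex function on $C$ that vanishes exactly on $S$.

**Remark 1.** Let $C=[-1,1]$ and $Ax=x\max\{\gamma,1-x\}$ with $0<\gamma\le1/2$. These operators are pseudomonotone and uniformly Lipschitz on $C$, and $S=\{0\}$. At $x=1$, inequality (1) is violated by at most $2\gamma$, whereas $\operatorname{Gap}(1)\ge1/8$.

Our methods use only the direction $g(x)=Ax/\|Ax\|_*$. If $Ax=0$ at a query point, that point solves (1) and is returned. We assume below that this does not happen. Put

$$\eta(\tau)=D\omega(\tau)+G\tau .$$

**LEMMA 1.** Let (A2) hold, $x,y\in C$, $Ax\ne0$ and $0<\tau\le\rho$. If $(Ay,x-y)\ge\eta(\tau)$, then $(g(x),x-y)\ge\tau$.

**Proof.** Take $v\in E_0$ with $\|v\|=1$ and $(g(x),v)=1$, and put $y'=y+\tau v$. Then

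$$(Ay',x-y')=(Ay,x-y)+(Ay'-Ay,x-y)-\tau(Ay',v)\ge0 .$$

Pseudomonotonicity gives $(g(x),x-y')\ge0$, which is the claim. ■

Let $\varphi$ be continuous and $\sigma$-strongly convex on $C$. Put

$$\Omega=\max_C\varphi-\min_C\varphi,\qquad \Theta=\sqrt{2\Omega/\sigma}.$$

If $\psi$ is $\varphi$ plus a linear function and $c$ minimizes $\psi$ on a closed convex set $P\subseteq C$, then

$$\psi(u)\ge\psi(c)+\frac\sigma2\|u-c\|^2\quad\forall\,u\in P. \tag{2}$$

In particular, $D\le2\Theta$. For the negative entropy on a convex subset of the simplex $S_m=\{x\in\mathbb R^m_+:\sum x_i=1\}$ with the $\ell_1$-norm, $\Theta\le\sqrt{2\ln m}$. The same holds for the negative von Neumann entropy on $m\times m$ density matrices with the trace norm.

The next lemma is the standard estimate for mirror descent in its dual averaging form [17].

**LEMMA 2.** Let $\|a_t\|_*\le1$ for $t=1,\dots,\ell$, let $\lambda=\sqrt{2\sigma\Omega/\ell}$, and let

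$$v_t=\arg\min_{v\in C}\Big\{\lambda\sum_{s<t}(a_s,v)+\varphi(v)\Big\}. \tag{3}$$

Then $\sum_{t=1}^{\ell}(a_t,v_t-u)\le\Theta\sqrt\ell$ for all $u\in C$.

**Proof.** Translate $C$ into $E_0$, and let $M_t$ be the minimum value in (3). By (2), $M_{t+1}\ge M_t+\lambda(a_t,v_t)-\lambda^2/(2\sigma)$. Sum over $t$ and use $M_{\ell+1}\le\lambda\sum_t(a_t,u)+\varphi(u)$. This gives the bound $\Omega/\lambda+\lambda\ell/(2\sigma)=\Theta\sqrt\ell$. ■

## A TWO-STAGE METHOD FOR AN ARBITRARY NORM

**Algorithm 1**

Start with $P_1=C$. The method runs in rounds, and a round consists of $K$ blocks of $\ell$ iterations. Iterations are numbered consecutively through all rounds. Iteration $t$ is as follows.

**Step 1.** Compute $c_t=\arg\min_{P_t}\varphi$.

**Step 2.** Compute $v_t$ by (3), using only the vectors $a_s=g_s$ of the current block.

**Step 3.** Put

$$x_t=c_t+\frac{v_t-c_t}{\sqrt K},\qquad g_t=g(x_t),\qquad P_{t+1}=\{u\in P_t:(g_t,x_t-u)\ge0\}.$$

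At the end of a round, select a block $\{s,\dots,s+\ell-1\}$ of that round for which $\varphi(c_{s+\ell})-\varphi(c_s)$ is least, and output $\hat x=c_s$.

Under (A1) every $P_t$ contains $S$, so the method is well defined.

**LEMMA 3.** Under (A1), the selected block $I$ satisfies

$$\|x_t-\hat x\|\le\frac{3\Theta}{\sqrt K}\quad\forall\,t\in I,\qquad \frac1\ell\sum_{t\in I}(g_t,x_t-u)\le\frac{2\Theta}{\sqrt\ell}\quad\forall\,u\in C. \tag{4}$$

**Proof.** The sets $P_t$ decrease, so (2) gives

$$\frac\sigma2\|c_{t'}-c_t\|^2\le\varphi(c_{t'})-\varphi(c_t)\quad\text{for }t'\ge t. \tag{5}$$

On the selected block $\varphi(c_t)$ increases by at most $\Omega/K$. Therefore

$$\|c_t-\hat x\|\le\Theta/\sqrt K\quad(t\in I),\qquad \sum_{t\in I}\|c_{t+1}-c_t\|^2\le\Theta^2/K .$$

Since $\|x_t-c_t\|\le2\Theta/\sqrt K$, the first claim follows.

Because $c_{t+1}\in P_{t+1}$,

$$(g_t,c_t-v_t)=\sqrt K\,(g_t,c_t-x_t)\le\sqrt K\,\|c_t-c_{t+1}\|.$$

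The Cauchy–Schwarz inequality yields $\sum_{t\in I}(g_t,c_t-v_t)\le\Theta\sqrt\ell$. Now write

$$x_t-u=(1-K^{-1/2})(c_t-v_t)+(v_t-u)$$

and apply Lemma 2. ■

**THEOREM 1.** (a) Let (A2) hold and $3\Theta/\sqrt\ell\le\rho$. Then the output of a round satisfies

$$\operatorname{Gap}(\hat x)\le D\,\omega\Big(\frac{3\Theta}{\sqrt\ell}\Big)+3G\Theta\Big(\frac1{\sqrt\ell}+\frac1{\sqrt K}\Big).$$

(b) Let only (A1) hold, and let round $j$ use $K=\ell=2^j$. Then $(c_t)$ and $(x_t)$ converge to the minimizer of $\varphi$ on $S$.

**Proof.** (a) Fix $y\in C$ and put $\tau=3\Theta/\sqrt\ell$. By (4), some $t\in I$ has $(g_t,x_t-y)<\tau$. Lemma 1 gives $(Ay,x_t-y)<\eta(\tau)$. Hence $(Ay,\hat x-y)\le\eta(\tau)+3G\Theta/\sqrt K$.

(b) The sequence $\varphi(c_t)$ is nondecreasing and bounded. By (5), $c_t$ converges to some $\bar z\in C$, and then $x_t\to\bar z$ as well. If $A\bar z=0$, then $\bar z\in S$. Otherwise $g_t\to g(\bar z)$. Letting $j\to\infty$ in (4), we get $(g(\bar z),\bar z-u)\le0$ for all $u\in C$, so again $\bar z\in S$. Finally, $S\subseteq P_t$ implies $\varphi(\bar z)\le\min_S\varphi$. ■

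The schedule in (b) uses no information about $A$. For a Lipschitz operator satisfying (A2), it gives the gap $O((LD+G)\Theta N^{-1/4})$ after $N$ evaluations, once $N$ exceeds a constant multiple of $1+(\Theta/\rho)^4$. No differentiability of $\varphi$ is needed, so the limit may lie on the boundary of $C$.

**Remark 2.** If $C$ is the unit ball of the norm, the properties in (A2) are needed only on $C$ itself. Put $\rho=3\Theta/\sqrt\ell$, assume $\rho<1$, and run one round on $(1-\rho)C$. Replacing $y\in C$ by $(1-\rho)y$ changes $(Ay,x-y)$ by at most $2\omega(\rho)+G\rho$. Thus the bound in (a) at most doubles.

## A FASTER METHOD ON THE SIMPLEX

In this section $C\subseteq S_m$, $m\ge2$, the norm is $\ell_1$, and $\varphi$ is the negative entropy. After normalization this includes the products of scaled simplexes considered in [3]. By the Hahn–Banach theorem, we represent a functional on $E_0$ by a vector in $\mathbb R^m$ whose $\ell_\infty$-norm equals its norm. The letter $c$ denotes absolute positive constants, which may change from line to line.

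By Lemma 1, each $y$ determines a half-space on which the oracle always directs us toward $y$. To keep the queries out of that half-space, we would like to run mirror descent only on the queries that fall in it. The half-space is unknown, so we keep a separate copy of mirror descent, called an expert, for every candidate.

Learning a half-space on $S_m$ costs order $m$ in general. We therefore penalize coordinates that exceed slowly growing thresholds. The existence of a weak solution will force the thresholds to have sum $O(\ln m)$, and this sum will replace $m$.

Fix $N\ge2$ and $r\in(0,1]$, and put

$$n=\Big\lceil\sqrt{N/\ln m}\,\Big\rceil,\qquad \Lambda=\lceil\log_2m\rceil,\qquad \varsigma^2=\frac{r^2}{2\ln(4N)} .$$

There is one special expert $\star$. The other experts are pairs $p=(\xi,b)$, where $b\in\mathbb R$ and $\xi=(\xi_{ik})$ with $1\le i\le m$, $0\le k\le\Lambda$. Let $\pi$ be the probability measure that gives mass $1/2$ to $\star$ and distributes the rest as follows:

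- $b$ is uniform on $[-1,3]$;
- $\xi_{ik}$ is normal with mean $0$ and variance $\varsigma^2m2^{-k}$;
- all these variables are independent.

**Algorithm 2**

Put $W_1(p)=1$ for all $p$. For $t=1,\dots,N$, perform the following steps.

**Step 1.** Define the levels, the thresholds and the overflow:

$$k_{ti}=\Big\lfloor\frac1n\sum_{s<t}R_{si}\Big\rfloor,\qquad \mu_{ti}=\frac{2^{k_{ti}}}m,\qquad o_t(x)=\sum_i(x_i-\mu_{ti})_+ .$$

Put $\chi_t(\star,x)=1$. For $p=(\xi,b)$, put $\chi_t(p,x)=1$ if

$$\sum_i\xi_{i,k_{ti}}\min\{x_i,\mu_{ti}\}-o_t(x)\ge b, \tag{6}$$

and $\chi_t(p,x)=0$ otherwise.

**Step 2.** Define $v_t(p)$ by (3) with $\ell=N$ and the vectors $a_s(p)$, $s<t$. Choose $x_t\in C$ such that

$$\int W_t(p)\,\chi_t(p,x_t)\,(x_t-v_t(p))\,d\pi(p)=0. \tag{7}$$

**Step 3.** Evaluate $g_t=g(x_t)$. Put $R_{ti}=1$ if $x_{ti}>\mu_{ti}$, and $R_{ti}=0$ otherwise. With $e_t=g_t+R_t$, put

$$w_t(p)=1+\frac{\chi_t(p,x_t)}6(e_t,x_t-v_t(p)),\qquad a_t(p)=\frac{\chi_t(p,x_t)}{6w_t(p)}\,e_t,$$

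$$W_{t+1}(p)=w_t(p)W_t(p).$$

The output is $\hat x=\frac1N\sum_t x_t$.

We check that the method is well defined. A threshold of level $\Lambda$ is at least 1 and is never exceeded. Hence $k_{ti}\le\Lambda$ and

$$\sum_{t=1}^N(R_t,u)\le n\Lambda\quad\forall\,u\in C. \tag{8}$$

The entries of $e_t$ lie in $[-1,2]$, so $|(e_t,x-v)|\le3$ for $x,v\in C$. Thus $w_t(p)\in[1/2,3/2]$ and $\|a_t(p)\|_\infty\le1$. By induction, all the functions of $p$ are bounded and measurable.

For fixed $x$, equality in (6) holds on a $\pi$-null set. By dominated convergence, the map

$$x\mapsto\frac{\int W_t(p)\chi_t(p,x)v_t(p)\,d\pi}{\int W_t(p)\chi_t(p,x)\,d\pi}$$

is continuous from $C$ to $C$; its denominator is positive because of $\star$. Brouwer's theorem gives a solution of (7). We fix a rule for selecting one, so that the method is deterministic. By (7), the total weight does not change:

$$\int W_{N+1}\,d\pi=1. \tag{9}$$

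Put $T(p)=\{t:\chi_t(p,x_t)=1\}$ and $B=\sqrt{2N\ln m}+n\Lambda/3$.

**LEMMA 4.** If $u\in C$ and $(g_t,x_t-u)\ge0$ for all $t\in T(p)$, then

$$\ln W_{N+1}(p)\ge\frac1{12}\sum_{t\in T(p)}\big[(g_t,x_t-u)+(R_t,x_t)\big]-B .$$

**Proof.** For $t\in T(p)$, the function $v\mapsto-\ln\big(1+\frac16(e_t,x_t-v)\big)$ is convex on $C$ and has gradient $a_t(p)$ at $v_t(p)$. For other $t$, $a_t(p)=0$. Lemma 2 therefore gives

$$\ln W_{N+1}(p)\ge\sum_{t\in T(p)}\ln\Big(1+\frac16(e_t,x_t-u)\Big)-\sqrt{2N\ln m}.$$

If $\alpha,\alpha'\ge0$ and $|\alpha-\alpha'|\le1/2$, then $\ln(1+\alpha-\alpha')\ge\alpha/2-2\alpha'$. Apply this with $6\alpha=(g_t,x_t-u)+(R_t,x_t)$ and $6\alpha'=(R_t,u)$, and use (8). ■

**LEMMA 5.** Under (A1),

$$\sum_{t=1}^N o_t(x_t)\le12(B+1),\qquad M:=\sum_i\mu_{N+1,i}\le c\ln m .$$

**Proof.** Apply Lemma 4 with $p=\star$ and $u\in S$. By (9), $W_{N+1}(\star)\le2$, so

$$H:=\sum_t(R_t,x_t)\le12(B+1).$$

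The first claim follows from $o_t(x_t)\le(R_t,x_t)$.

Before coordinate $i$ leaves level $k$, it exceeds $2^k/m$ on $n$ iterations at that level. Hence

$$H\ge n\sum_i\sum_{k<k_{N+1,i}}\frac{2^k}m=n(M-1).$$

Finally, $B/n\le\sqrt2\ln m+\Lambda/3$, which gives the second claim. ■

The next lemma is the central estimate. It holds simultaneously for all half-spaces. Put

$$Q=12\Big(B+\frac M{\varsigma^2}+\ln\frac{16}r\Big).$$

**LEMMA 6.** Let $\|f\|_\infty\le1$, $\beta\ge-1$, $y\in C$ and $\tau>0$. Suppose that $(g_t,x_t-y)\ge\tau$ whenever $(f,x_t)\ge\beta$. Then the set

$$J=\{t:(f,x_t)\ge\beta+3r+2o_t(x_t)\}$$

has at most $Q/\tau$ elements.

**Proof.** We may assume $\beta\le1$, since otherwise $J$ is empty. The run of the algorithm is fixed throughout the proof. Let $\Gamma$ be the Gaussian law of $\xi$, and put

$$\zeta_t(\xi)=\sum_i\xi_{i,k_{ti}}\min\{x_{ti},\mu_{ti}\}.$$

This is a centered normal variable with variance

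$$\varsigma^2\sum_i\frac{\min\{x_{ti},\mu_{ti}\}^2}{\mu_{ti}}\le\varsigma^2\sum_ix_{ti}=\varsigma^2 .$$

Thus the symmetric set $Z=\{\xi:|\zeta_t(\xi)|\le r\text{ for all }t\}$ satisfies

$$\Gamma(Z)\ge1-2Ne^{-r^2/(2\varsigma^2)}=1/2 .$$

Define $\xi^*_{ik}=f_i$ for $k\le k_{N+1,i}$ and $\xi^*_{ik}=0$ otherwise. For the inner product $\langle\xi,\xi'\rangle=\sum_{i,k}\xi_{ik}\xi'_{ik}2^k/(m\varsigma^2)$, we have $\langle\xi^*,\xi^*\rangle\le2M/\varsigma^2$. The usual Gaussian shift argument, using the symmetry of $Z$, gives

$$\Gamma(\xi^*+Z)=e^{-\langle\xi^*,\xi^*\rangle/2}\int_Z\cosh\langle\xi^*,\xi\rangle\,d\Gamma(\xi)\ge\frac12e^{-M/\varsigma^2}.$$

Call $p=(\xi,b)$ good if $\xi\in\xi^*+Z$ and $\beta+r\le b\le\beta+2r$. The good experts have $\pi$-measure at least $\frac r{16}e^{-M/\varsigma^2}$.

We have $|\zeta_t(\xi^*)-(f,x_t)|\le o_t(x_t)$. So for a good expert, the left side of (6) at $x_t$ lies in the interval

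$$\big[(f,x_t)-2o_t(x_t)-r,\ (f,x_t)+r\big].$$

Consequently $J\subseteq T(p)\subseteq\{t:(f,x_t)\ge\beta\}$. Lemma 4 with $u=y$ gives $\ln W_{N+1}(p)\ge\tau|J|/12-B$ for every good $p$. By (9),

$$1\ge\frac r{16}\exp\Big(-\frac M{\varsigma^2}+\frac{\tau|J|}{12}-B\Big),$$

which is the claim. ■

**THEOREM 2.** Let $C\subseteq S_m$ be closed and convex, and let (A2) hold in the $\ell_1$-norm with $\rho\le1$. For $N\ge2$ and $r\in(0,1]$, put

$$\theta=\sqrt{\frac{\ln m}N}+\frac{\ln m\,\ln N}{r^2N}.$$

Then the output of Algorithm 2 satisfies

$$\operatorname{Gap}(\hat x)\le c\Big[\big(\omega(\theta)+G\theta\big)\ln N+\frac{G\theta}\rho+Gr\Big].$$

**Proof.** Fix $y\in C$ and put

$$d_t=(Ay,x_t-y)-G\big(3r+2o_t(x_t)\big).$$

For $0<\tau\le\rho$, Lemma 1 shows that Lemma 6 applies with $f=Ay/G$ and $\beta=(f,y)+\eta(\tau)/G$. Hence

$$\#\{t:d_t\ge\eta(\tau)\}\le Q/\tau .$$

Take $\tau=2Q/k$. If $2Q/\rho\le k\le N$, then the $k$th largest of the numbers $d_t$ is less than $\eta(2Q/k)$, which by concavity is at most $(N/k)\eta(2Q/N)$. At most $2Q/\rho$ numbers remain, and each is at most $2G$. Therefore

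$$\frac1N\sum_td_t\le(1+\ln N)\,\eta\Big(\frac{2Q}N\Big)+\frac{4GQ}{\rho N}.$$

By Lemma 5, $\sum_to_t(x_t)\le Q$, so

$$(Ay,\hat x-y)\le(1+\ln N)\,\eta\Big(\frac{2Q}N\Big)+\frac{4GQ}{\rho N}+\frac{2GQ}N+3Gr .$$

We have $B\le c(\sqrt{N\ln m}+\ln m)$ and $M\le c\ln m$, whence $Q\le cN\theta$. The theorem follows from $D\le2$ and the concavity of $\omega$. ■

## LOWER BOUND AND OPTIMALITY

We now allow any deterministic method that queries points of $S_m$, observes the full vectors $Ax$, and outputs a point of $S_m$.

**THEOREM 3.** Let $N\ge2$, $m\ge8N$ and $k=\min\{N,\lfloor\ln(m/2)/\ln(4N)\rfloor\}$. For every modulus $\omega$ as in (A2) and every deterministic method making $N$ queries, there is an operator $A$ with the following properties. It is pseudomonotone on $\mathbb R^m$, it satisfies (A2) on $S_m$ with $G=\omega(1)$ and every $\rho$, and the output $\hat x$ of the method has

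$$\operatorname{Gap}(\hat x)\ge\frac1{24}\,\omega\big(\sqrt{k/N}\big).$$

**Proof.** Let $n$ now be the least power of two with $n\ge N/k$. Then $n\le2N/k$ and $2(2n)^k\le m$. Take orthogonal vectors $h_1,\dots,h_n\in\{\pm1\}^n$, and put

$$\vartheta=\frac1{4\sqrt n},\qquad \gamma=\frac\vartheta{2N},\qquad \kappa=\frac\gamma{4m},\qquad \varepsilon_0=\frac{\omega(2\kappa)}4 .$$

Label $2(2n)^k$ of the coordinates by tuples $(d;i_1,\epsilon_1,\dots,i_k,\epsilon_k)$, where $d\in\{1,2\}$, $1\le i_l\le n$ and $\epsilon_l=\pm1$. For $l\le k$ and $j\le n$, let $a_{lj}\in\mathbb R^m$ have entry $\epsilon_lh_j(i_l)$ at such a coordinate and entry 0 at unlabeled coordinates. Let $u_d$ be the indicator vector of the coordinates whose first label is $d$.

*A point for every choice of signs.* For any signs $s_{lj}$ and any $d$, there is $y\in S_m$ with

$$(s_{lj}a_{lj},y)=-4\vartheta\quad\forall\,l,j,\qquad (u_d,y)=1. \tag{10}$$

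Indeed, the vector $w_l=-n^{-3/2}\sum_js_{lj}h_j$ satisfies $\|w_l\|_1\le\sqrt n\,\|w_l\|_2=1$. Give the pair $(i,\epsilon)$ mass $(\epsilon w_l(i))_+$, and split the remaining mass equally between $(1,1)$ and $(1,-1)$. Let $y$ be the product of these $k$ distributions, placed on the coordinates with first label $d$. Then $(s_{lj}a_{lj},y)=(s_{lj}h_j,w_l)=-n^{-1/2}$.

*Smoothing.* Let $F$ be a maximum of finitely many affine functions whose slopes have $\ell_\infty$-norm at most 1. Its Moreau envelope

$$\widetilde F(x)=\min_u\Big\{F(u)+\frac{\|u-x\|_2^2}{2\kappa}\Big\}$$

is convex and differentiable. The minimizer $u$ satisfies $\nabla\widetilde F(x)=(x-u)/\kappa\in\partial F(u)$. Hence $\|u-x\|_1\le\gamma/4$, and

$$\|\nabla\widetilde F\|_\infty\le1,\qquad \|\nabla\widetilde F(x)-\nabla\widetilde F(x')\|_\infty\le\min\{2,\|x-x'\|_1/\kappa\}. \tag{11}$$

A local minimizer of a convex function is global. So $\nabla\widetilde F(x)$ depends only on the restriction of $F$ to the $\ell_1$-ball of radius $\gamma/2$ about $x$.

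*The answers.* At query $x_t$, choose an unused vector $a_{lj}$ that maximizes $|(a_{lj},x_t)|$. This is possible because $kn\ge N$. Choose its sign so that $b_t=s_{lj}a_{lj}$ satisfies $(b_t,x_t)\ge0$. Return $\varepsilon_0\nabla\widetilde F_t(x_t)$, where

$$F_t(x)=\max_{s\le t}\{(b_s,x)-s\gamma\}.$$

After the method outputs $\hat x$, choose $d$ with $(u_d,\hat x)\le1/2$. Fix the unused signs arbitrarily and take $y$ from (10). Define

$$q(x)=-\vartheta-\frac\vartheta2(u_d,x),\qquad F=\max\{F_N,q\},$$

$$Ax=\varepsilon_0\nabla\widetilde F(x)-\frac{\omega(\vartheta)}2\Big(1-\frac{\|x-y\|_1}\vartheta\Big)_+u_d .$$

*Consistency.* At $x_t$, the $t$th affine piece exceeds every later piece by at least $\gamma$. It is at least $-\vartheta/2$, so it also exceeds $q$ by at least $\gamma$. Thus $F=F_t$ within distance $\gamma/2$ of $x_t$. Moreover, $\|x_t-y\|_1\ge(b_t,x_t-y)\ge4\vartheta$, so the second term of $A$ vanishes at $x_t$. The answers given were therefore the values $Ax_t$.

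*Properties of $A$.* Within distance $2\vartheta$ of $y$ we have $F_N\le-2\vartheta<q$. So $\nabla\widetilde F=-\frac\vartheta2u_d$ within distance $\vartheta$ of $y$. It follows that $Ax$ is a positive multiple of $\nabla\widetilde F(x)$ at every $x$, and hence $A$ is pseudomonotone on $\mathbb R^m$.

By concavity, $\omega(a)\min\{1,s/a\}\le\omega(s)$ for all $a,s>0$. With (11), this shows that each of the two terms of $A$ has modulus at most $\omega/2$. Also $\|Ax\|_\infty\le\omega(1)$. Finally,

$$\operatorname{Gap}(\hat x)\ge(Ay,\hat x-y)\ge\frac{\omega(\vartheta)}2(u_d,y-\hat x)\ge\frac{\omega(\vartheta)}4 ,$$

and $\vartheta\ge\frac16\sqrt{k/N}$. ■

Let $\mathcal E(N,m,\omega)$ be the least worst-case gap of deterministic methods with $N$ queries, over operators satisfying (A2) on $S_m$ with $G=\omega(1)$ and $\rho=1$.

**COROLLARY.** Let $N\ge2$, $8N\le m\le e^N$ and $\delta=\sqrt{\ln m/N}$. There are absolute constants $c_1,c_2>0$ such that the following hold.

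(a) If $\omega(t)\ge\omega(1)\sqrt t$ on $[0,1]$, in particular if $\omega(t)=Lt^\nu$ with $\nu\le1/2$, then

$$\frac{c_1\,\omega(\delta)}{\sqrt{\ln N}}\le\mathcal E(N,m,\omega)\le c_2\,\omega(\delta)\ln^2N .$$

(b) If $\omega(t)=Lt^\nu$ with $1/2<\nu\le1$, then

$$\frac{c_1L\delta^\nu}{\sqrt{\ln N}}\le\mathcal E(N,m,\omega)\le c_2L\,\delta^{2\nu/(1+2\nu)}\ln^2N .$$

**Proof.** In Theorem 3 we have $k\ge c\ln m/\ln N$, and concavity gives both lower bounds. For (a), take $r=\sqrt\delta$ in Theorem 2. Then $\theta\le3\delta\ln N$ and $G\delta\le Gr\le\omega(\delta)$. For (b), take $r=\delta^{2\nu/(1+2\nu)}$. Then $\theta\le3\delta^{2/(1+2\nu)}\ln N$. ■

## CONCLUSIONS

The logarithmic dependence on the dimension that motivates mirror descent extends to the dual gap of operators that are pseudomonotone on a neighborhood of the feasible set. Algorithm 1 achieves this with convex subproblems, in any geometry where $\Theta$ depends logarithmically on the dimension. It needs no Lipschitz constant and converges for every continuous pseudomonotone operator on a compact set, at the price of storing its cuts. On the simplex, Theorems 2 and 3 determine the deterministic complexity, up to powers of $\ln N$, for Hölder exponents at most $1/2$.

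Three questions remain open. For $\nu>1/2$ the bounds do not match: for Lipschitz operators, the exponent of $1/\varepsilon$ in the number of evaluations needed for gap $\varepsilon$ lies between 2 and 3. Algorithm 2 involves high-dimensional integrals and a fixed point, and we do not know an efficient method with the same rate. Finally, our rates on the simplex require pseudomonotonicity on a neighborhood within its affine hull, whereas [3] assumes it only on the feasible set.
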